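# Provable Limits of Representation Selection in Low-rank Markov Decision Processes: The Offline Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2021) showed that a class $\Phi$ of correct representations of a bilinear MDP lets an offline learner find the exact optimal policy, provided the representations jointly cover the state-action space. Their algorithm, ReLEX-LCB, uses about $\kappa dH^4\log|\Phi|/\Delta^2$ trajectories, where $\kappa$ measures coverage, $d$ is the dimension, $H$ is the horizon and $\Delta$ is the gap. We prove that the minimax sample complexity of this problem is, up to absolute constants,

$$\frac{\kappa H^2}{\Delta^2}\Big(d+\min\{\kappa,H\}\log\frac{d_*}{\delta}\Big),$$

where $d_*\le d$ bounds the rank of the transition kernel and $\delta$ is the failure probability. The dimension and the third power of the horizon add rather than multiply, the rate changes form at $\kappa=H$, and $|\Phi|$ does not appear. We also show that the selection rule of ReLEX-LCB cannot attain this rate. On a nine-dimensional example it needs $\Omega(\kappa H^4\log|\Phi|/\Delta^2)$ trajectories, however its confidence radii are tuned.

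## 1 Introduction

Reinforcement learning (RL) in a large state space depends on a representation, and often several are available. Zhang et al. (2021) study bilinear MDPs in which every representation in a class is correct, but each may be well covered by the data in only part of the state-action space. Their offline algorithm fits every representation and keeps the largest pessimistic Q-value at each state-action pair. Given a positive gap, it returns the exact optimal policy from finitely many trajectories.

That guarantee has no accompanying lower bound. It is therefore unclear which of its factors belong to the problem, which to the algorithm, and which to the analysis. We ask:

> *How many offline trajectories does it take to find the optimal policy with a class of representations, and can selection achieve this number?*

Our contributions are as follows.

- We prove a lower bound for all algorithms (Theorem 4.1). It holds with a single representation and a known behavior policy.
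- We match it in every parameter, including the logarithm (Theorem 4.2). The algorithm is least-squares value iteration on the intersection of the representations, with no bonus.
- We construct an example on which ReLEX-LCB exceeds the minimax rate by a factor of order $H\log|\Phi|$ (Theorem 5.1). This holds even if a separate radius is chosen for each step and representation, with knowledge of the true MDP.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|\mathbf x\|_{\mathbf A}^2=\mathbf x^\top\mathbf A\mathbf x$. The pseudoinverse of $\mathbf A$ is $\mathbf A^\dagger$, and $\mathbf e_c$ is the unit vector of coordinate $c$. For a random variable, $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$. The letter $C$ denotes absolute constants that may change from line to line.

## 2 Related Works

**Representation selection.** Papini et al. (2021a) introduced selection among correct representations for contextual bandits. Papini et al. (2021b) extended it to linear MDPs, and Zhang et al. (2021) to the bilinear MDPs of Yang and Wang (2020). Tirinzoni et al. (2023) give asymptotic bandit lower bounds, including for the case where all representations are correct. In that case the unknown function lies in the intersection of the linear classes. We use this observation and do not claim it as new.

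**Gap-dependent offline RL.** The closest result is Theorem 5.4 of Zhang et al. (2021). For tabular MDPs in which an optimal policy is covered with probability at least $P$, Wang et al. (2022) prove the bounds $\tilde O(H^3/(P\Delta^2))$ and $\Omega(H/(P\Delta^2))$. With linear features, Hu et al. (2021) derive fast rates from a sup-norm bound that sums worst-case one-step errors. Nguyen-Tang et al. (2023) obtain zero suboptimality beyond a threshold, without a matching lower bound on the threshold. Taupin et al. (2022) use $\tilde O(d^2H^4/\Delta^2)$ samples per step from a generative model. We know of no earlier matching bounds for exact identification under feature coverage. The gap-free rates of Xiong et al. (2023) and Xi and Xie (2026) concern $\varepsilon$-optimal policies and do not imply ours.

**Techniques.** The upper bound combines several known tools:

- the martingale expansion of fitted Q-evaluation (Duan and Wang, 2020);
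- the total variance argument (Azar et al., 2013), applied here along the behavior policy;
- barycentric spanners (Awerbuch and Kleinberg, 2008), used for low-rank MDPs by Huang et al. (2023);
- the bisection proof of maximal inequalities (Móricz, 1976).

Chains that leak into absorbing states are standard in lower bounds (Zhou et al., 2021). Theorem 5.1 exploits maximization bias (Thrun and Schwartz, 1993), with the maximum taken over representations instead of actions.

## 3 Preliminaries

We consider an episodic MDP with finite state and action spaces $\mathcal S,\mathcal A$, horizon $H$, known rewards $r_h\in[0,1]$ and unknown kernels $\mathbb P_h$. We write $x=(s,a)$ and $[\mathbb P_hv](x)=\sum_{s'}\mathbb P_h(s'|x)v(s')$. The optimal values satisfy $Q_h^*=r_h+\mathbb P_hV_{h+1}^*$, $V_h^*(s)=\max_aQ_h^*(s,a)$ and $V^*_{H+1}=0$.

The data are $K$ independent trajectories $(x_1^i,\dots,x_H^i,s_{H+1}^i)$ of a fixed behavior policy. Let $\mu_h$ be the law of $x_h^i$.

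**Assumption 3.1 (Gap).** For some $\Delta\in(0,1]$, we have $V_h^*(s)-Q_h^*(s,a)\ge\Delta$ for all $s,h$ and all $a\ne\pi_h^*(s)$.

Gaps at step $H$ are at most one, so $\Delta\le1$ is no restriction.

**Definition 3.2 (Admissible class; Zhang et al., 2021).** Let $\psi:\mathcal S\to\mathbb R^{d'}$. A class $\Phi$ of maps $\phi:\mathcal S\times\mathcal A\to\mathbb R^{d_\phi}$ is admissible if, for every $\phi\in\Phi$ and every $h$, there is a matrix $\mathbf M_{h,\phi}$ with

$$\mathbb P_h(s'|x)=\phi(x)^\top\mathbf M_{h,\phi}\psi(s').$$

We let $d$ be an upper bound on $\min_\phi d_\phi$, and put $d_*=\min\{d,d'\}$.

**Assumption 3.3 (Joint coverage).** The class $\Phi$ is admissible. For every $(x,h)$ there is a $\phi\in\Phi$ such that

$$\phi(x)\in\mathrm{Im}(\mathbf\Lambda_{h,\phi}),\qquad \|\phi(x)\|^2_{\mathbf\Lambda_{h,\phi}^\dagger}\le\kappa,\qquad\text{where }\mathbf\Lambda_{h,\phi}=\mathbb E_{\mu_h}[\phi\phi^\top].$$

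**Remark 3.4.** This is Assumption 5.1 of Zhang et al. (2021) in quantitative form. In their notation one may take $\kappa=\max_{h,\phi}C_\phi d_\phi/\tilde\sigma_{h,\phi}$, the bound on the squared feature norm divided by the least nonzero eigenvalue. Our hard instances also satisfy this stronger form. With this $\kappa$ and $\bar d=\max_\phi d_\phi$, their sufficient sample size is of order

$$\kappa^2\log\frac{H\bar d|\Phi|}{\delta}+\frac{\kappa\bar dH^4}{\Delta^2}\log\frac{KH|\Phi|}{\delta},\tag{3.1}$$

when their regularity constants for $\psi$ are treated as absolute.

**Remark 3.5 (Block features).** In our hard instances, next states lie in disjoint *blocks*. We set $\psi(s)=\mathbf e_B/|B|$ for $s$ in block $B$, and $\psi(s)=0$ outside all blocks. Each row of $\mathbf M_{h,\phi}$ is a distribution over blocks. We say that a coordinate of $\phi$ *moves* according to its row, and moving to a block means moving to a uniform element of it. The regularity conditions of Yang and Wang (2020) then hold with $C_{\mathbf M}=C'_\psi=1$ and $C_\psi=\sqrt{d'}$.

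## 4 Minimax Rate for Offline RL

### 4.1 Fused-LSVI Algorithm

The algorithm merges the representations before it sees the data. It needs none of $\kappa,\Delta,\delta,\psi$.

**Algorithm 1 (Fused-LSVI).**

1. Compute the linear space $\mathcal V=\bigcap_{\phi\in\Phi}\{\phi(\cdot)^\top\theta:\theta\in\mathbb R^{d_\phi}\}$. Set $\hat V_{H+1}=0$.
2. For $h=H,\dots,1$:
   - Choose $\hat f_h\in\arg\min_{f\in\mathcal V}\sum_{i=1}^K\big(f(x_h^i)-\hat V_{h+1}(s_{h+1}^i)\big)^2$.
   - Set $\hat Q_h=r_h+\hat f_h$ and $\hat V_h(s)=\max_a\hat Q_h(s,a)$.
3. Return the greedy policy of $\hat Q$.

### 4.2 Gap-dependent Sample Complexity

Define

$$K^*=\frac{\kappa H^2}{\Delta^2}\Big(d+\min\{\kappa,H\}\log\frac{d_*}{\delta}\Big).$$

**Theorem 4.1 (Lower bound).** Let $d,d'\ge6$, $H\ge2$, $\kappa\ge48d$, $\Delta\le1/64$ and $\delta\le1/4$. Consider the instances that satisfy Assumptions 3.1 and 3.3 with $|\Phi|=1$, four actions and feature dimensions at most $d,d'$. Suppose that on each of them an algorithm uses $K$ trajectories and, with probability at least $1-\delta$, returns a policy with optimal expected value from the initial distribution. Then $K\ge K^*/C$.

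**Theorem 4.2 (Upper bound).** Let $\delta\le1/4$. Under Assumptions 3.1 and 3.3, if $K\ge CK^*$, then with probability at least $1-\delta$ Algorithm 1 returns $\pi_h^*(s)$ at every state and step.

**Remark 4.3.** Up to logarithms, $K^*$ improves on (3.1) by a factor of order at least $H\min\{d,H\}$. There is no burn-in term and no dependence on $|\Phi|$. Coverage forces $\dim\mathcal V\le\kappa$, so the condition $\kappa\ge48d$ is natural. In the best-covered case, $\kappa\asymp d$, the rate is $\tilde\Theta(d^2H^2/\Delta^2)$.

**Remark 4.4.** The two terms of $K^*$ have different sources. The regression error at the current step must be small in exponentially many feature directions, which costs $d$. Errors at later steps are first averaged by a kernel of rank at most $d_*$. They accumulate over the horizon, but cost only $\log d_*$.

**Remark 4.5.** The transition at $\kappa=H$ is due to trajectory data. The variances of $V^*$ along a trajectory sum to at most $H^2$ in expectation. Hence a set of pairs with probability $1/\kappa$ can have variance of order $H^2$ for only $O(\min\{\kappa,H\})$ steps. For fixed $d$ and $\delta$, the rate is $\kappa^2H^2/\Delta^2$ when $\kappa\le H$ and $\kappa H^3/\Delta^2$ when $\kappa\ge H$.

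## 5 The Cost of Representation Selection

### 5.1 ReLEX-LCB with Arbitrary Radii

Let $\mathbf K_\psi=\sum_s\psi(s)\psi(s)^\top$, and set

$$\mathbf U_{h,\phi}=\mathbf I+\sum_i\phi(x_h^i)\phi(x_h^i)^\top,\qquad \hat{\mathbf M}_{h,\phi}=\mathbf U_{h,\phi}^{-1}\sum_i\phi(x_h^i)\psi(s_{h+1}^i)^\top\mathbf K_\psi^{-1}.$$

Given radii $\gamma_{h,\phi}\ge0$, ReLEX-LCB starts from $V_{H+1}=0$ and computes

$$Q_h(x)=r_h(x)+\max_{\phi\in\Phi}\Big\{\phi(x)^\top\hat{\mathbf M}_{h,\phi}\sum_{s'}\psi(s')V_{h+1}(s')-\gamma_{h,\phi}\|\phi(x)\|_{\mathbf U_{h,\phi}^{-1}}\Big\}.\tag{5.1}$$

It sets $V_h(s)$ to $\max_aQ_h(s,a)$ clipped to $[0,H]$, and returns the greedy policy. Zhang et al. (2021) analyze one choice of radii and tune a common radius in their experiments. We allow any deterministic array.

### 5.2 Lower Bound for Every Tuning

**Theorem 5.1.** There are absolute constants $c,H_0>0$ with the following property. Let $N\ge2$, $H\ge H_0$, $\kappa\ge48H$ and $\Delta\le1/64$. There is an instance with two actions, $|\Phi|=N$, $d_\phi=9$ and $d'=7$ that satisfies Assumptions 3.1 and 3.3, such that for

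$$K=\Big\lceil c\,\frac{\kappa H^4\log N}{\Delta^2}\Big\rceil$$

and every deterministic array of radii, ReLEX-LCB fails to return $\pi^*$ with probability at least $3/4$.

**Remark 5.2.** Any sample size beyond which ReLEX-LCB is guaranteed to succeed is therefore at least this $K$. The factor $\kappa H^4\log|\Phi|/\Delta^2$ in (3.1) belongs to the algorithm. On the same instance, Algorithm 1 succeeds with probability $3/4$ from $O(\kappa H^3/\Delta^2)$ trajectories.

**Remark 5.3.** No single representation covers the example, so it is the kind of instance for which selection was designed. Large radii make the algorithm undervalue a rarely visited chain. Small radii let the maximum in (5.1) pick up favorable noise at every step of another chain. No choice avoids both errors.

## 6 Conclusion and Future Work

We determined the sample complexity of exact offline policy identification under joint coverage, up to absolute constants. Several correct representations carry no statistical cost when they are intersected. Selecting among their value estimates can cost a factor $H\log|\Phi|$. Our results concern the offline setting only, and Theorem 5.1 does not cover radii computed from the data. Intersection also relies on exact admissibility, so the rate for approximately correct representations remains open.

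## Appendix A: Proof of Theorem 4.1

We hide a codeword in the transitions of *probe* states, which the data visit. Each of $M$ *walker* states offers a path whose value is the correlation between its own codeword and the hidden one. The codeword is laid out either across feature coordinates or across time.

### A.1 Construction

Fix integers $m\ge1$, $1\le T\le H/2$ and $1\le M\le\lceil e^{mT/8}\rceil$. Choose $c^1,\dots,c^M\in\{\pm1\}^{T\times m}$ with $\langle c^i,c^j\rangle\le mT/2$ for $i\ne j$. A greedy choice works, because by Hoeffding's inequality each word excludes at most a fraction $e^{-mT/8}$ of the cube. Put $c^0=0$.

The states are $g,b,o$, the probes $z_k^\pm$ for $k\in[m]$, and the walkers $y_1,\dots,y_M$. Each of $g,b,o$ is a block, and the probes form one block $Z$. We use two layouts.

- **Wide:** $T=1$, and all walkers form one block.
- **Long:** $m=1$, and each walker is its own block.

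Let $B$ be the number of walker blocks, and let $Y_j$ be the block of $y_j$. In both layouts we can write $c^j_{h,k}=a_h^jv_k^j$ with signs $a_h^j,v_k^j$. Assume

$$\kappa\ge24mT+8B.\tag{A.1}$$

**Features.** The actions are $0,+1,-1$ and quit. At a state $s$ that is not a walker, $\phi(s,a)=\mathbf e_s$ for all $a$. At walkers,

$$\phi(y_j,a)=\mathbf e_{Y_j}+\frac{a}{2\sqrt m}\sum_{k=1}^mv_k^j(\mathbf e_{z_k^+}-\mathbf e_{z_k^-})\quad(a=0,\pm1),\qquad \phi(y_j,\text{quit})=\frac{\mathbf e_g+\mathbf e_b}2.$$

The dimensions of $\phi$ and $\psi$ are $3+2m+B$ and $4+B$, and $\|\phi\|_2^2\le3/2$.

**Data.** Let $p=2/\kappa$. The initial distribution gives mass $p$ to each of $g$, $b$ and the probes. It spreads mass $2p$ uniformly on each walker block and gives the rest to $o$. The behavior policy always plays $0$.

**Transitions.** Let $\alpha=1/(2T)$, so that $(1-\alpha)^T\ge1/2$. For $h\le T$, set

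$$\epsilon_h=\frac{8\Delta}{T(H-h)(1-\alpha)^{h-1}}\le\frac{32\Delta}{TH}\le\frac\alpha2.$$

In instance $i\in\{0,\dots,M\}$, the coordinates move as follows at steps $h\le T$.

- The coordinates $g$ and $b$ are absorbing.
- The coordinate $z_k^\pm$ moves to $g$ with probability $\frac12\pm\epsilon_hc^i_{h,k}/\sqrt m$, and otherwise to $b$.
- A walker coordinate $Y$ moves to $Y$ with probability $1-\alpha$, and to each of $g,b$ with probability $\alpha/2$.
- The coordinate $o$ moves to $Z$ with the probability that transfers total mass $2mp$ under the behavior policy, and otherwise stays.

At steps $h>T$, every coordinate moves to its own block.

By (A.1), the mass of $o$ is always at least $1-2p(1+m+B+mT)\ge1/2$, so its transition is well defined. At a walker, the actions $\pm1$ shift probability at most $\epsilon_h\le\alpha/2$ between $b$ and $g$. Thus all kernels are valid.

Under the behavior policy the features are unit vectors, and each coordinate has mass at least $p$ at every step. Assumption 3.3 therefore holds.

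**Rewards.** The *designated* action is $a_h^j$ at $y_j$ when $h\le T$, and $0$ in all other cases. It pays $3/4$ at $g$, $1/4$ at $b$ and $1/2$ elsewhere. Quitting at a walker at step $1$ pays $1/2+3\Delta$. All other rewards are zero.

### A.2 Optimal policies

**Lemma A.1.** Every instance satisfies Assumption 3.1. In instance $i$, quitting is optimal at $y_j$ at step $1$ if and only if $j\ne i$.

*Proof.* At states other than walkers, all actions have the same transition. The designated action is therefore optimal there, with gap at least $1/4$.

Let $W_h$ be the value of the designated policy minus $(H-h+1)/2$. Then $W_h(g)=-W_h(b)=(H-h+1)/4$, and $W_h(y_j)=0$ for $h>T$. For $h\le T$, the designated action at $y_j$ shifts probability $\frac{\epsilon_h}m\sum_kc^i_{h,k}c^j_{h,k}$ from $b$ to $g$. In both layouts this gives

$$W_1(y_j)=\sum_{h=1}^T(1-\alpha)^{h-1}\frac{H-h}2\cdot\frac{\epsilon_h}m\sum_kc^i_{h,k}c^j_{h,k}=\frac{4\Delta\langle c^i,c^j\rangle}{mT}.$$

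Since $(H-h)\epsilon_h/2\le8\Delta/T$, we also have $|[\mathbb P_hW_{h+1}](y_j,a)|\le8\Delta$ for all $h$ and $a$. So an action with zero reward loses at least $1/2-16\Delta\ge1/4$ against the designated one. By backward induction, the designated policy is optimal at all steps $h\ge2$.

At step $1$ it remains to compare $W_1(y_j)$ with the centered value $3\Delta$ of quitting. The former equals $4\Delta$ if $j=i$, and is at most $2\Delta$ otherwise. ∎

### A.3 Proof of Theorem 4.1

Let $\Pr_i$ be the law of the data and the output in instance $i$. Let $E_i$ be the event that the output has optimal value in instance $i$. Every walker has positive initial probability, so by Lemma A.1 these events are disjoint.

Hence some $i\ge1$ has $\Pr_0(E_i)\le\delta/M$, while $\Pr_i(E_i)\ge1-\delta$. By data processing and $\delta\le1/4$,

$$\mathrm{KL}({\Pr}_i\|{\Pr}_0)\ge(1-\delta)\log(M/\delta)-\log2\ge\tfrac14\log(M/\delta).$$

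The features and rewards do not depend on $i$. Under the behavior policy, only the probe transitions do. Using $\mathrm{KL}(\mathrm{Ber}(\frac12+t)\|\mathrm{Ber}(\frac12))\le4t^2$ and the chain rule,

$$\mathrm{KL}({\Pr}_i\|{\Pr}_0)\le K\sum_{h=1}^T2mp\cdot\frac{4\epsilon_h^2}m\le\frac{2^{14}K\Delta^2}{\kappa TH^2}.$$

Therefore

$$K\ge2^{-16}\,\frac{\kappa H^2}{\Delta^2}\,T\log\frac M\delta.\tag{A.2}$$

We apply this twice. Both choices satisfy (A.1) and the dimension bounds.

*Wide layout.* Take $m=\lfloor(d-4)/2\rfloor\ge d/7$ and $M=\lceil e^{m/8}\rceil$. Then (A.2) gives $K\ge\kappa H^2d/(C\Delta^2)$.

*Long layout.* Take $T=\lfloor\min\{H/2,\kappa/48\}\rfloor\ge\min\{\kappa,H\}/96$ and $M=\min\{d_*-5,\lceil e^{T/8}\rceil\}$. If $M=d_*-5$, then $\log(d_*/\delta)\le3\log(M/\delta)$. Otherwise $T\le8\log d_*$, so $T\log d_*\le8d$. In either case

$$T\log(d_*/\delta)\le3T\log(M/\delta)+8d.$$

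Adding the bounds from the two layouts proves the theorem. ∎

## Appendix B: Proof of Theorem 4.2

We state four lemmas and deduce the theorem from them. Set

$$q=4\log(d_*/\delta)\ge4,\qquad\eta=2\kappa/K.$$

The first lemma shows that the intersection inherits coverage from the class.

**Lemma B.1.** The space $\mathcal V$ has dimension at most $d$ and contains $\mathbb P_hv$ for all $h,v$. Let the coordinates of $\varphi$ form a basis of $\mathcal V$. Then $\mathbf\Lambda_h=\mathbb E_{\mu_h}[\varphi\varphi^\top]$ is invertible, and $\|\varphi(x)\|^2_{\mathbf\Lambda_h^{-1}}\le\kappa$ for all $x$. In particular, $1\le\dim\mathcal V\le\kappa$.

The hypothesis on $K$ thus gives $K\ge C\kappa H^2(d+q)$, with $C$ as large as we wish. In particular $q\eta\le1$ and $K\ge qH$.

Let $\mathbf U_h=\sum_i\varphi(x_h^i)\varphi(x_h^i)^\top$. Let $\sigma_h^2(x)$ be the variance of $V_{h+1}^*$ under $\mathbb P_h(\cdot|x)$, and let $\bar\sigma_h^2=\mathbb E_{\mu_h}\sigma_h^2$. Define the event

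$$\mathcal G_h=\Big\{\mathbf U_h\succeq\tfrac K2\mathbf\Lambda_h,\quad\sum_i\sigma_h^2(x_h^i)\le K(2\bar\sigma_h^2+H)\Big\}.$$

**Lemma B.2.** We have $\sum_h\bar\sigma_h^2\le H^2$ and $\Pr(\bigcap_h\mathcal G_h)\ge1-\delta/2$.

On $\mathcal G_h$, put $w_h^i(x)=\varphi(x)^\top\mathbf U_h^{-1}\varphi(x_h^i)$. Off $\mathcal G_h$, put $w_h^i=0$. Then

$$|w_h^i(x)|\le\eta,\qquad\sum_iw_h^i(x)^2\le\eta.\tag{B.1}$$

Define the noise operator

$$D_hv=\sum_iw_h^i(\cdot)\big(v(s_{h+1}^i)-[\mathbb P_hv](x_h^i)\big)\in\mathcal V.$$

Since $\mathbb P_hv\in\mathcal V$, on $\mathcal G_h$ the least-squares fit to the targets $v(s_{h+1}^i)$ equals $\mathbb P_hv+D_hv$.

Let $\mathcal W_h$ be the span of $V_h^*$ and the functions $s\mapsto f(s,\pi_h^*(s))$ with $f\in\mathcal V$. Let $\mathcal W_{H+1}=\{0\}$, and put

$$\rho_h=\sup\{\|D_hv\|_\infty:v\in\mathcal W_{h+1},\ \|v\|_\infty\le1\}.$$

**Lemma B.3.** For every $t\ge1$, we have $\|\rho_h\|_{L^t}\le C\sqrt{\eta(d+t)}$.

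Finally, let $\xi_h=D_hV_{h+1}^*$ and $[\mathcal T_hf](x)=\sum_{s'}\mathbb P_h(s'|x)f(s',\pi_{h+1}^*(s'))$. For $l\le m$, define the accumulated noise

$$u_{l,m}=\sum_{h=l}^m\mathcal T_l\cdots\mathcal T_{h-1}\xi_h,$$

where an empty product is the identity. The next lemma is the main estimate.

**Lemma B.4.** We have $\big\|\max_h\|u_{h,H}\|_\infty\big\|_{L^q}\le CH\sqrt{\eta(d+\min\{\kappa,H\}q)}$.

*Proof of Theorem 4.2.* By Lemma B.3, $\|\sum_h\rho_h\|_{L^q}\le CH\sqrt{\eta(d+q)}$. A random variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}\le\delta/4$. By Lemmas B.2 and B.4 and the hypothesis on $K$, with probability at least $1-\delta$ all $\mathcal G_h$ hold and

$$\sum_h\rho_h\le\tfrac12,\qquad\max_h\|u_{h,H}\|_\infty<\Delta/4.$$

We work on this event. Let $\tilde Q_h$ be computed as in Algorithm 1, but with $\tilde V_h(s)=\tilde Q_h(s,\pi_h^*(s))$ in place of the maximum. The error $e_h=\tilde Q_h-Q_h^*$ lies in $\mathcal V$ and satisfies

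$$e_h=\xi_h+\mathcal T_he_{h+1}+D_h(\tilde V_{h+1}-V_{h+1}^*),$$

where terms with index $H+1$ vanish. The last term has sup-norm at most $\rho_h\|e_{h+1}\|_\infty$. Each $\mathcal T_h$ is nonexpansive in sup-norm, so unrolling the recursion gives

$$\max_h\|e_h\|_\infty\le\max_h\|u_{h,H}\|_\infty+\tfrac12\max_h\|e_h\|_\infty.$$

Thus $\max_h\|e_h\|_\infty<\Delta/2$, and $\pi_h^*(s)$ is the unique maximizer of $\tilde Q_h(s,\cdot)$ for all $s,h$. Backward induction now gives $\hat Q_h=\tilde Q_h$. Hence the algorithm returns $\pi^*$. ∎

## Appendix C: Proof of Lemmas in Appendix B

We use two published inequalities.

**Matrix Chernoff** (Tropp, 2012, Theorem 1.1). Let $\mathbf X_1,\dots,\mathbf X_K$ be independent $k\times k$ matrices with $0\preceq\mathbf X_i\preceq\kappa\mathbf I$ and $\mathbb E\mathbf X_i=\mathbf I$. Then $\Pr(\lambda_{\min}(\sum_i\mathbf X_i)\le K/2)\le ke^{-K/(8\kappa)}$.

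**Martingale moments** (Pinelis, 1994, Theorem 4.1). Let $X_j$ be martingale differences in a Euclidean space. Suppose that almost surely $\|X_j\|_2\le b$ and $\sum_j\mathbb E[\|X_j\|_2^2\mid\text{past}]\le\tau$. Then, for $q\ge2$,

$$\Big\|\,\big\|\textstyle\sum_jX_j\big\|_2\Big\|_{L^q}\le C(\sqrt{q\tau}+qb).\tag{C.1}$$

### C.1 Filtration

We reveal the data one step at a time: first $x_1^1,\dots,x_1^K$, then $x_2^1,\dots,x_2^K$, and so on. The event $\mathcal G_h$ and the weights $w_h^i$ are known before any $s_{h+1}^i$ is revealed. Given the data up to step $h$, the states $s_{h+1}^i$ are independent with laws $\mathbb P_h(\cdot|x_h^i)$.

### C.2 Proof of Lemma B.1

By admissibility, $\mathbb P_hv$ is linear in every $\phi\in\Phi$, so it lies in $\mathcal V$. Taking $v=1$ shows that $\mathcal V\ne\{0\}$. Clearly $\dim\mathcal V\le d$.

Fix $(x,h)$ and let $\phi$ be given by Assumption 3.3. Any $f\in\mathcal V$ equals $\phi^\top\theta$ for some $\theta$. Since $\phi(x)\in\mathrm{Im}(\mathbf\Lambda_{h,\phi})$, Cauchy–Schwarz gives

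$$f(x)^2\le\|\phi(x)\|^2_{\mathbf\Lambda_{h,\phi}^\dagger}\|\theta\|^2_{\mathbf\Lambda_{h,\phi}}\le\kappa\,\mathbb E_{\mu_h}f^2.$$

This holds for all $x$ and all $f\in\mathcal V$. Hence $\mathbf\Lambda_h$ is invertible and $\|\varphi(x)\|^2_{\mathbf\Lambda_h^{-1}}\le\kappa$. Averaging over $\mu_h$ gives $\dim\mathcal V\le\kappa$. ∎

### C.3 Proof of Lemma B.2

Along a behavior trajectory, let $Y_h=H-V_h^*(s_h)\in[0,H]$. For every action, $[\mathbb P_hV_{h+1}^*](s,a)\le V_h^*(s)$. So $\mathbb E[Y_{h+1}|x_h]\ge Y_h\ge0$, and

$$\bar\sigma_h^2=\mathbb EY_{h+1}^2-\mathbb E\big[\mathbb E[Y_{h+1}|x_h]^2\big]\le\mathbb EY_{h+1}^2-\mathbb EY_h^2.$$

Summing over $h$ proves the first claim.

Apply matrix Chernoff to the outer products of the vectors $\mathbf\Lambda_h^{-1/2}\varphi(x_h^i)$. The first condition in $\mathcal G_h$ then fails with probability at most $de^{-K/(8\kappa)}$.

For the second condition, $X_i=\sigma_h^2(x_h^i)/H^2$ lies in $[0,1]$, so $\mathbb Ee^{X_i}\le e^{2\mathbb EX_i}$. Markov's inequality applied to $e^{\sum_iX_i}$ bounds the failure probability by $e^{-K/H}$. Since $K\ge C\kappa H^2(d+q)$, a union bound over $h$ finishes the proof. ∎

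### C.4 Proof of Lemma B.3

On $\mathcal G_h$, define

$$\mathbf z_h(v)=\sum_i\mathbf U_h^{-1/2}\varphi(x_h^i)\big(v(s_{h+1}^i)-[\mathbb P_hv](x_h^i)\big).$$

Off $\mathcal G_h$, set $\mathbf z_h=0$. Then $\|D_hv\|_\infty\le\sqrt\eta\,\|\mathbf z_h(v)\|_2$.

Condition on the data up to step $h$, and suppose that $\mathcal G_h$ holds. Fix $\|\theta\|_2\le1$ and $\|v\|_\infty\le1$. Since $\sum_i(\theta^\top\mathbf U_h^{-1/2}\varphi(x_h^i))^2\le1$, Hoeffding's inequality gives $\Pr(\theta^\top\mathbf z_h(v)>y)\le e^{-y^2/2}$.

The Euclidean unit ball and the sup-norm unit ball of $\mathcal W_{h+1}$ have $\frac12$-nets of sizes at most $5^d$ and $5^{d+1}$. The supremum of a bilinear form over the two balls is at most four times its maximum over the nets. Hence

$$\Pr(\rho_h>4y\sqrt\eta)\le5^{2d+1}e^{-y^2/2}.$$

Integrating this tail proves the lemma. ∎

### C.5 Proof of Lemma B.4

For $2\le l\le m\le H$, let $S_{l,m}=\|\mathcal T_{l-1}u_{l,m}\|_\infty$. Since $u_{h,H}=\xi_h+\mathcal T_hu_{h+1,H}$,

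$$\max_h\|u_{h,H}\|_\infty\le\max_h\|\xi_h\|_\infty+\max_{l\ge2}S_{l,H}.\tag{C.2}$$

**Step 1: the first term.** We bound it in two ways. First, $\|\xi_h\|_\infty\le H\rho_h$. Lemma B.3 with $t=q+\log H$ gives

$$\big\|\max_h\|\xi_h\|_\infty\big\|_{L^q}\le H\cdot H^{1/t}\max_h\|\rho_h\|_{L^t}\le CH\sqrt{\eta(d+Hq)}.$$

Second, concatenate the vectors $\mathbf z_h(V_{h+1}^*)$ into one vector $\mathbf z$. Then $\max_h\|\xi_h\|_\infty\le\sqrt\eta\,\|\mathbf z\|_2$. The vector $\mathbf z$ is a sum of martingale differences of norm at most $\sqrt\eta H$. By Lemma B.2, their total conditional variance is at most

$$\eta K\sum_h(2\bar\sigma_h^2+H)\le6\kappa H^2.$$

By (C.1) and $q\eta\le1\le\kappa$, the same $L^q$ norm is at most $CH\sqrt{\eta\kappa q}$. The smaller of the two bounds has the claimed order.

**Step 2: accumulated noise at one pair.** Put

$$\tau_h=\min\{\eta H^2,\ \eta^2K(2\bar\sigma_h^2+H)\},\qquad\tau_{l,m}=\sum_{h=l}^m\tau_h.$$

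Then $\tau_h\ge q\eta^2H^2$, because $q\eta\le1$ and $K\ge qH$. Also $\tau_{1,H}\le6\eta H^2\min\{\kappa,H\}$.

Fix $x$. The term $[\mathcal T_l\cdots\mathcal T_{h-1}\xi_h](x)$ is the average of $\xi_h$ under a deterministic distribution on pairs. By Jensen's inequality, the averaged weights still satisfy (B.1). So this term is a sum of martingale differences bounded by $\eta H$, with total conditional variance at most $\tau_h$. Now (C.1) gives

$$\|u_{l,m}(x)\|_{L^q}\le C\sqrt{q\tau_{l,m}}.\tag{C.3}$$

**Step 3: low rank gives uniformity over pairs.** The matrix $\mathbb P_h$ has rank $k\le d_*$. Choose $k$ of its rows that maximize the absolute determinant in a basis of the row space. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Every row is thus bounded entrywise by their sum, so

$$\sum_{s'}\max_x\mathbb P_h(s'|x)\le d_*.$$

By Jensen's inequality,

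$$S_{l,m}^q\le\sum_{s'}\max_x\mathbb P_{l-1}(s'|x)\,\big|u_{l,m}(s',\pi_l^*(s'))\big|^q.$$

Take expectations, and use (C.3) and $d_*^{1/q}\le e$. This gives $\|S_{l,m}\|_{L^q}\le\beta\sqrt{\tau_{l,m}}$ with $\beta=C\sqrt q$.

**Step 4: uniformity over steps.** For $l<k\le m$, nonexpansiveness gives $S_{l,m}\le S_{l,k-1}+S_{k,m}$. Let $A_{l,m}=\max_{l\le h\le m}S_{h,m}$, with value zero for an empty interval. We prove $\|A_{l,m}\|_{L^q}\le7\beta\sqrt{\tau_{l,m}}$ by induction on the length of the interval.

Let $k$ be the first index with $\tau_{l,k}>\tau_{l,m}/2$. Both $\tau_{l,k-1}$ and $\tau_{k+1,m}$ are at most $\tau_{l,m}/2$, and

$$A_{l,m}\le S_{k,m}+\max\{A_{l,k-1},A_{k+1,m}\}.$$

Since $q\ge4$,

$$\|A_{l,m}\|_{L^q}\le(1+7\cdot2^{1/q-1/2})\,\beta\sqrt{\tau_{l,m}}\le7\beta\sqrt{\tau_{l,m}}.$$

The second term of (C.2) is $A_{2,H}$. Its $L^q$ norm is therefore at most $CH\sqrt{\eta\min\{\kappa,H\}q}$. ∎

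## Appendix D: Proof of Theorem 5.1

### D.1 Construction

There are five singleton blocks $g,b,y,f,o$, a block $W=\{w_1,\dots,w_N\}$ and a block of probes $Z=\{\pm1\}^N$. Two decision states $q_1,q_2$ lie outside all blocks. The feature coordinates are $g,b,y,f,o,w,+,-,\bot$. The table defines the rewards and the representation $\phi_j$ for $j\in[N]$.

| State | $\phi_j(s,0)$ | $\phi_j(s,1)$ | $r(s,0)$ | $r(s,1)$ |
|---|---|---|---|---|
| $g$ | $\mathbf e_g$ | $\mathbf e_g$ | $0$ | $3/4$ |
| $b$ | $\mathbf e_b$ | $\mathbf e_b$ | $0$ | $1/4$ |
| $s\in\{f,o\}$ | $\mathbf e_s$ | $\mathbf e_s$ | $0$ | $1/2$ |
| $z\in Z$ | $\mathbf e_{z_j}$ | $\mathbf e_{z_j}$ | $0$ | $1/2$ |
| $y$ | $\mathbf e_y$ | $\mathbf e_y+\mathbf e_+-\mathbf e_-$ | $0$ | $1/2$ |
| $w_k$ | $\mathbf e_w$ | $\mathbf e_w$ if $k=j$, else $\mathbf e_\bot$ | $0$ | $1/2$ |
| $q_1$ | $\mathbf e_f$ | $\mathbf e_y$ | $\Delta$ | $0$ |
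| $q_2$ | $\mathbf e_f$ | $\mathbf e_w$ | $0$ | $\Delta$ |

Here $\mathbf e_{z_j}$ is $\mathbf e_+$ or $\mathbf e_-$ according to the $j$th bit of $z$.

Let $p=3/\kappa\le1/(16H)$. The initial masses are $p$ on each of $g,b,y,W$, $2p$ on $Z$, $1/4$ on $f$ and $1/8$ on each decision state. The rest is on $o$, and mass within a block is uniform. The behavior policy plays $0$. The coordinates move as follows.

- The coordinates $g,b,y,f$ are absorbing.
- The coordinates $w$ and $\bot$ move to $W$.
- The coordinates $+$ and $-$ move to $g$ or $b$ with equal probability.
- The coordinate $o$ transfers total mass $2p$ to $Z$ at each step, and otherwise stays. For $H\ge3$ its mass remains at least $1/4$.

All the $\phi_j$ describe the same kernel. At every step the coordinates $y,w,+,-$ have mass $p$, the coordinate $f$ has mass $1/2$, and $g,b,o$ have mass at least $p$. The pair $(w_k,1)$ is covered by $\phi_k$, and every other pair by all representations. Since $\|\phi_j\|_2^2\le3$, Assumption 3.3 holds.

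We have $V_h^*=(H-h+1)/2$ on $y,f,o,W$ and $Z$. The optimal action is $0$ at $q_1$ and $1$ everywhere else. The gap is $\Delta$ at the decision states and at least $1/4$ elsewhere.

### D.2 Key lemmas

The constant $c$ is fixed at the end of the proof. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $H\to\infty$ with $c$ fixed, uniformly in $N,\kappa,\Delta$ and the radii. Let $n=Kp$ and $L=\log(NH)$. For large $H$,

$$3c\le\frac{n\Delta^2}{H^4\log N}\le4c,\qquad\frac Ln=O\Big(\frac{\Delta^2\log H}{H^4}\Big).\tag{D.1}$$

Let $n_h(k)$ count the samples at step $h$ with feature $\mathbf e_k$. Only the counts for $k=\pm$ depend on the representation, and we write them as $n_{h,j}^\pm$. Give a probe sample the sign $+1$ if it moves to $g$, and $-1$ if it moves to $b$. Let $S_{h,j}^\pm$ be the sum of the signs of the samples counted by $n_{h,j}^\pm$, and let $S_{h,j}=S_{h,j}^+-S_{h,j}^-$.

**Lemma D.1.** For large $H$, there is an event $\mathcal E$ of probability at least $0.9$ on which, for all $h,j$:

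- $n_h(g),n_h(b)\ge n/2$ and $n_h(f)\ge8n$;
- $n_h(y),n_h(w),n_{h,j}^\pm\in[n/2,\,2n-1]$;
- $|n_{h,j}^\pm-n|\le C\sqrt{nL}$ and $|S_{h,j}^\pm|\le C\sqrt{nL}$.

Normalize the radii by setting

$$u_{h,j}=\frac{\gamma_{h,\phi_j}}{\sqrt n},\qquad\underline u_h=\min_ju_{h,j},\qquad\bar u_h=\frac1N\sum_j\min\{u_{h,j},1\}.$$

The next lemma says that correct decisions at $q_2$ force most radii to be small.

**Lemma D.2.** Suppose that $H$ is large, $\mathcal E$ holds and ReLEX-LCB chooses action $1$ at $q_2$ at every step. Then $\underline u_h\le3\Delta$ for all $h$, and $\sum_{h=2}^{H-1}\bar u_h\le6\Delta$.

The last lemma measures the maximization bias.

**Lemma D.3.** Let $J\ge2$ and $m\ge1+\log J$. Let $R$ be the maximum of $J$ independent sums of $m$ independent uniform signs. Then $\mathbb ER\ge\sqrt{m\log J}/110$ and $\mathrm{Var}(R)\le m$.

We will use the following form of (5.1). The matrices $\mathbf U_{h,\phi_j}$ are diagonal, and $\mathbf K_\psi^{-1}\psi(s)=\mathbf e_B$ for $s$ in block $B$. So the estimate for a coordinate is the sum, over its samples, of the average of $V_{h+1}$ on the next block, divided by one plus its count. Write

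$$\lambda_h(k)=\frac{n_h(k)}{n_h(k)+1},\qquad a_h(k)=\sqrt{\frac n{n_h(k)+1}}.$$

The penalty of the feature $\mathbf e_k$ under $\phi_j$ is then $a_h(k)u_{h,j}$.

### D.3 Proof of Theorem 5.1

Let $J_h$ consist of $\lfloor N/2\rfloor+1$ indices with the smallest radii at step $h$. This set is deterministic. Define

$$R_h=\max_{j\in J_h}S_{h,j},\qquad\Sigma=\sum_{h=2}^{H-1}\frac{H-h}{4n}R_h.$$

**Step 1: success on $\mathcal E$ implies $\Sigma\le52\Delta$.** Suppose that $\mathcal E$ holds and the output is $\pi^*$, so that Lemma D.2 applies.

Let $2\le h\le H-1$ and $j\in J_h$. At least $N/2$ indices have radius at least that of $j$. Hence $\min\{u_{h,j},1\}\le2\bar u_h<1$, and so $u_{h,j}\le2\bar u_h$. Also $\sum_{h=2}^H\underline u_h\le9\Delta$.

For $s\in\{g,b\}$, the smallest penalty is at most $\sqrt2\,\underline u_h<1/4$. No clipping occurs, and

$$V_h(s)=r(s,1)+\lambda_h(s)V_{h+1}(s)-a_h(s)\underline u_h.$$

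For $h\ge2$ this gives $0\le V_h^*(s)-V_h(s)\le9\sqrt2\,\Delta+2H^2/n=O(\Delta)$. Therefore

$$G_h:=\frac{V_{h+1}(g)-V_{h+1}(b)}2=\frac{H-h}4+O(\Delta).$$

Let $A_h=(V_{h+1}(g)+V_{h+1}(b))/2\in[0,H]$. Under $\phi_j$, the estimate for the direction $\mathbf e_+-\mathbf e_-$ is

$$\begin{aligned}\zeta_{h,j}&=\frac{n_{h,j}^+A_h+G_hS_{h,j}^+}{n_{h,j}^++1}-\frac{n_{h,j}^-A_h+G_hS_{h,j}^-}{n_{h,j}^-+1}\\&=\frac{H-h}{4n}S_{h,j}+O\Big(\frac{HL}n+\Delta\sqrt{\frac Ln}\Big).\end{aligned}$$

By (D.1), the error term is $o(\Delta/H)$, and $|\zeta_{h,j}|=o(1)$. Induction shows that the unclipped value of $y$ is at most $H-h+1$, so clipping never lowers it.

The penalty of $(y,1)$ under $\phi_j$ is at most $\sqrt6\,u_{h,j}\le3u_{h,j}$. The factor $\lambda_h(y)$ loses at most $2H/n=o(\Delta/H)$. Maximizing over $j\in J_h$, for $2\le h\le H-1$ we obtain

$$V_h(y)\ge\tfrac12+V_{h+1}(y)+\frac{H-h}{4n}R_h-6\bar u_h-o(\Delta/H).$$

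Moreover $V_H(y)\ge\frac12-9\Delta$, and the smallest penalty of $(q_1,1)$ at step $1$ is at most $5\Delta$. Summing these bounds,

$$Q_1(q_1,1)\ge\frac{H-1}2+\Sigma-50\Delta-o(\Delta).$$

On the other hand, $Q_1(q_1,0)\le\Delta+(H-1)/2$. The algorithm chooses action $0$ at $q_1$, so $\Sigma\le52\Delta$ for large $H$.

**Step 2: $\Sigma$ is usually larger.** A trajectory visits $Z$ at most once. Condition on which trajectories visit $Z$ at each step, and let $m_h$ be their number. On $\mathcal E$ we have $n\le m_h\le4n$ for all $h$, so it suffices to consider such counts.

Under this conditioning, all probe bits and all signs are independent and uniform. A sample contributes its sign times its $j$th bit to $S_{h,j}$. Hence the $S_{h,j}$ are independent over $(h,j)$, and each is a sum of $m_h$ independent uniform signs.

Since $|J_h|\ge\max\{2,\sqrt N\}$, Lemma D.3 and (D.1) give, conditionally and for large $H$,

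$$\mathbb E\Sigma\ge\frac{H^2}{2500}\sqrt{\frac{\log N}n}\ge\frac{\Delta}{5000\sqrt c},\qquad\mathrm{Var}(\Sigma)\le\frac{H^3}{4n}=o(\Delta^2).$$

Fix $c$ so that the first bound is at least $60\Delta$. By Chebyshev's inequality, $\Pr(\mathcal E\cap\{\Sigma\le52\Delta\})=o(1)$. By Step 1, the probability of success is at most $0.1+o(1)$. This is at most $1/4$ for $H\ge H_0$. ∎

## Appendix E: Proof of Lemmas in Appendix D

### E.1 Proof of Lemma D.1

Each count is binomial. The means are $n$ for $y,w,+,-$, at least $n$ for $g,b$, and $K/2\ge8Hn$ for $f$. Each $S_{h,j}^\pm$ is a sum of $K$ independent centered variables bounded by one, with total variance $n$. There are $O(NH)$ quantities to control, and $L/n=o(1)$. Bernstein's inequality and a union bound prove the claim. ∎

### E.2 Proof of Lemma D.2

Write $\lambda_h=\lambda_h(f)$. On $\mathcal E$,

$$\lambda_h(w)\le\lambda_h,\qquad a_h(w)-a_h(f)\ge2^{-1/2}-8^{-1/2}\ge\tfrac13.$$

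The best penalized estimate for $\mathbf e_f$ is $F_h=\lambda_hV_{h+1}(f)-a_h(f)\underline u_h$. Thus $V_h(f)=\max\{0,\frac12+F_h\}$. Define

$$E_h=V_h(f)-\frac1N\sum_kV_h(w_k).$$

Under $\phi_j$, the penalized estimate for $\mathbf e_w$ is at most

$$F_h-\lambda_hE_{h+1}-u_{h,j}/3.\tag{E.1}$$

The coordinate $\bot$ has no samples, so its penalized estimate is

$$-\gamma_{h,\phi_j}\le F_h-\lambda_hV_{h+1}(f).\tag{E.2}$$

Starting from $E_{H+1}=0$, these two bounds and backward induction give $V_h(w_k)\le V_h(f)$ for all $h,k$. Hence $E_h\ge0$.

Choosing action $1$ at $q_2$ requires $Q_h(q_2,1)\ge F_h$. By (E.1),

$$\lambda_hE_{h+1}+\underline u_h/3\le\Delta\qquad\text{for all }h.\tag{E.3}$$

This proves $\underline u_h\le3\Delta$. It follows that $V_h(f)=\frac12+F_h\ge0.45$ for all $h\le H$.

Now let $h\le H-1$. The value $V_h(w_k)$ is the largest of four kinds of candidates. Each falls short of $V_h(f)$ by at least the following amount.

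- Action $1$ under $\phi_k$: $\lambda_hE_{h+1}+u_{h,k}/3$, by (E.1).
- Action $1$ under another representation: $\lambda_hV_{h+1}(f)\ge0.4$, by (E.2).
- Action $0$ under any representation: $1/2$, by (E.1).
- The clipping value zero: $V_h(f)\ge0.45$.

By (E.3), $\lambda_hE_{h+1}+\frac13\le0.4$. So every shortfall is at least $\lambda_hE_{h+1}+\min\{u_{h,k},1\}/3$. Averaging over $k$ gives

$$E_h\ge\lambda_hE_{h+1}+\bar u_h/3.$$

For large $H$ we have $\prod_h\lambda_h\ge1-H/n\ge\frac12$. Unrolling the recursion and using (E.3) at $h=1$,

$$\Delta\ge\lambda_1E_2\ge\frac16\sum_{h=2}^{H-1}\bar u_h.\qquad∎$$

### E.3 Proof of Lemma D.3

Let $S_1,\dots,S_J$ be the sums, and let $k=\lceil\log_{11}J\rceil\le m$. Split each sum into $k$ groups of length at least $m/(2k)$. By the Paley–Zygmund inequality and symmetry, a group of length $\ell$ has sum at least $\sqrt\ell/2$ with probability at least $3/32\ge1/11$. Hence

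$$\Pr\big(S_j\ge\sqrt{mk/8}\big)\ge11^{-k}\ge\frac1{11J}.$$

One of $S_2,\dots,S_J$ reaches this level with probability at least $1-e^{-1/22}\ge1/23$. Jensen's inequality in $S_1$ gives

$$\mathbb ER\ge\mathbb E\max\{0,S_2,\dots,S_J\}\ge\frac1{23}\sqrt{\frac{mk}8}\ge\frac{\sqrt{m\log J}}{110}.$$

Finally, $R$ is a function of $m$ independent vectors in $\{\pm1\}^J$. Changing one vector changes $R$ by at most $2$. The bounded-differences form of the Efron–Stein inequality gives $\mathrm{Var}(R)\le m$. ∎
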